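# A Short Proof of the Local Convergence Rate of Accelerated Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the step size range, the exact local convergence rate and the optimal parameters of the heavy ball method for resource allocation, as studied by Ghadimi, Johansson and Shames. The costs are twice differentiable and strongly convex, the starting points are feasible and near the optimum, and the weighted Hessian has positive eigenvalues apart from a simple zero. Convergence follows by completing the square of one quadratic form in two ways. No modal decomposition, Jordan form, Gelfand formula or distinction between real and complex roots is needed. Two assertions of the original statement are false as printed: the one-step decrease of the Euclidean error, and the rate formula for general step sizes. We give counterexamples and prove the corrected assertions. The step size range, optimal step sizes and optimal rate are unchanged.**

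## I. Introduction

Many tasks in networked systems require nodes to divide a fixed budget while communicating only with their neighbors. Weighted gradient iterations do this with little computation [2], [3], but they are slow on poorly connected graphs. Ghadimi, Johansson and Shames [1] accelerated them by adding Polyak's momentum term [4]. Their main result, Theorems 1 and 2 of [1], describes which step sizes give local convergence, at what rate, and which are best.

Two kinds of argument are available for such results. The spectral argument goes back to Polyak [4], [5]. It splits the linearized iteration into $2\times2$ blocks, treats real and complex roots separately, and minimizes the resulting piecewise expression. It then needs the Jordan form or Gelfand's formula to turn a spectral radius into an estimate that survives the nonlinear remainder; see [6], [7] for recent accounts. For quadratic costs, Mohammadi, Razaviyayn and Jovanović [8] shorten the root analysis by applying the Jury criterion to each block.

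The other argument uses an energy, as in [9], [10]. The closest work of this kind is by Liu et al. [11]. For Hölder continuous Hessians, their energy gives local convergence over the whole step size range, but they return to the spectral argument for the sharp rate.

This paper obtains the range and the sharp rate from a single explicit norm. One identity shows that the linearized iteration contracts in this norm, and the triangle inequality handles the nonlinear remainder.

The ingredients are classical. Our quadratic form is an energy for a three-level difference scheme, rescaled by the target rate as in Samarskii's stability theory [12], [13]. In one dimension it is a Schur–Cohn form [14]. Without the rescaling it is, for quadratic costs, a multiple of the energy from which [11] starts. Its decrease is the energy decrease of over-relaxation [15], which is linked to two-step methods in [16]. Our derivation of the optimal parameters is an algebraic version of the triangle argument in [8], and the correct rate is known for the unconstrained method (cf. [7]). The contribution is to combine these ideas into a short, complete proof for the nonlinear networked iteration.

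Section II states the problem and the assumptions. Section III proves the two theorems for symmetric weights and explains the corrections to [1]. Section IV removes the symmetry assumption and gives an explicit region of convergence. Section V treats consensus, and Section VI concludes.

## II. Preliminaries

### A. Resource Allocation Under a Budget Constraint

A network of $n\ge2$ nodes is to solve

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \mathbf 1^Tx=x_{tot}. \tag{1}$$

Each $f_i$ is twice differentiable, with $0<L_i\le f_i''\le U_i$. The unique minimizer $x^\star$ satisfies $\nabla f(x^\star)=\mu\mathbf 1$ for some $\mu\in\mathbb R$. We write $H=\nabla^2f(x^\star)$.

Communication is described by a weight matrix $W$ with $\mathbf 1^TW=0$ and $W\mathbf 1=0$. We assume, as is implicit in [1], that $\omega=WH$ has real eigenvalues

$$0=\lambda_1<\lambda_2\le\dots\le\lambda_n, \tag{2}$$

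counted with multiplicity. This holds for the Laplacian of any connected undirected graph with positive edge weights, because $\omega$ is similar to $H^{1/2}WH^{1/2}$.

The matrix $\omega$ maps $\mathbb R^n$ into the hyperplane $S=\{u:\mathbf 1^Tu=0\}$. Its eigenvalues on $S$ are therefore $\lambda_2,\dots,\lambda_n$.

### B. The Multi-step Method and Its Rate

For step sizes $\alpha>0$ and $\beta\ge0$, the method of [1] is

$$x_{k+1}=x_k-\alpha W\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad k\ge1. \tag{3}$$

The points $x_0,x_1$ are always taken to be feasible, so that every error $e_k=x_k-x^\star$ lies in $S$.

As in [1], the analysis is local. From distant starting points, the heavy ball method can cycle [17]. The *convergence rate* is the infimum of the numbers $q>0$ for which there is a constant $C$ such that

$$\|e_k\|\le Cq^k\big(\|e_0\|+\|e_1\|\big),\qquad k\ge0, \tag{4}$$

for all sufficiently small $e_0,e_1\in S$. It does not depend on the choice of norm.

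## III. Accelerated Resource Allocation

In this section $W$ is symmetric, as are all the weights proposed in [1]. We use the inner product $\langle u,v\rangle=u^THv$ and its norm $\|\cdot\|$. Then $\omega$ is self-adjoint, because $HWH$ is symmetric.

Since $W\nabla f(x^\star)=0$, iteration (3) reads

$$e_{k+1}=Te_k-\beta e_{k-1}+g(e_k), \tag{5}$$

where $T=(1+\beta)I-\alpha\omega$ acts on $S$ and

$$g(e)=-\alpha W\big(\nabla f(x^\star+e)-\nabla f(x^\star)-He\big)=o(\|e\|).$$

The norm of a self-adjoint operator is the largest modulus of its eigenvalues. Hence $\|T\|\le m$, where

$$m=\max\left\{2\sqrt\beta,\ |1+\beta-\alpha\lambda_2|,\ |1+\beta-\alpha\lambda_n|\right\}. \tag{6}$$

As $m\ge2\sqrt\beta$, we can define real numbers $\rho$ and $\sigma$ by

$$z^2-mz+\beta=(z-\rho)(z-\sigma),\qquad 0\le\sigma\le\sqrt\beta\le\rho. \tag{7}$$

For any $r>\rho$, setting $z=r$ in (7) gives $m<r+\beta/r$. Define

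$$K=\frac{T}{r+\beta/r},\qquad c=\sqrt{1-\Big(\frac{m}{r+\beta/r}\Big)^2}>0,$$

and

$$N(u,v)^2=\|u\|^2-2r\langle Ku,v\rangle+r^2\|v\|^2. \tag{8}$$

**Lemma 1:** Let $T$ be self-adjoint with $\|T\|\le m$, and let $r>\rho$. Then $N$ is a norm on $S\times S$, and

$$N(u,v)\ge c\|u\|,\qquad N(Tu-\beta v,\,u)\le r\,N(u,v).$$

*Proof:* Put $D(u)=\|u\|^2-\|Ku\|^2\ge c^2\|u\|^2$. Completing the square in either variable gives

$$N(u,v)^2=\|Ku-rv\|^2+D(u)=\|u-rKv\|^2+r^2D(v). \tag{9}$$

By the first expression, the quadratic form is positive definite and at least $c^2\|u\|^2$.

The vector $w=Tu-\beta v$ satisfies $w-rKu=(\beta/r)(Ku-rv)$. Use the second expression for $(w,u)$ and the first for $(u,v)$. Since $\beta/r<r$,

$$N(w,u)^2=(\beta/r)^2\|Ku-rv\|^2+r^2D(u)\le r^2N(u,v)^2.\qquad\blacksquare$$

**Theorem 1:** Let the assumptions of Section II hold, with $W$ symmetric. Then $\rho<1$ if and only if

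$$0\le\beta<1,\qquad 0<\alpha<\frac{2(1+\beta)}{\lambda_n}. \tag{10}$$

In that case, let $\rho<r<q<1$ and let $N$ be the norm (8). There is $\delta>0$ such that $N(e_1,e_0)\le\delta$ implies

$$N(e_{k+1},e_k)\le q\,N(e_k,e_{k-1})\qquad\text{for all }k\ge1. \tag{11}$$

In particular, (4) holds for every $q>\rho$.

*Proof:* By (7), $(1-\rho)(1-\sigma)=1+\beta-m$ and $\sigma\le\sqrt\beta\le\rho$. So $\rho<1$ if and only if $\beta<1$ and $m<1+\beta$. By (6), this is condition (10).

Put $\varepsilon=c(q-r)$. Choose $R>0$ such that $\|g(e)\|\le\varepsilon\|e\|$ for $\|e\|\le R$, and set $\delta=cR$. Write $N_k=N(e_k,e_{k-1})$. If $N_k\le\delta$, then $\|e_k\|\le N_k/c\le R$, and Lemma 1 gives

$$N_{k+1}\le N(Te_k-\beta e_{k-1},e_k)+N(g(e_k),0)\le rN_k+\varepsilon\|e_k\|\le qN_k.$$

Thus $N_{k+1}\le\delta$, and (11) follows by induction. Finally, $\|e_k\|\le q^{k-1}N_1/c$ for $k\ge1$, and $N_1\le\|e_1\|+r\|e_0\|$. This gives (4). ∎

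The next theorem shows that $\rho$ is the exact rate, and minimizes it.

**Theorem 2:** Let the assumptions of Section II hold, with $W$ symmetric. Under (10), the convergence rate of (3) is

$$\rho=\frac{m+\sqrt{m^2-4\beta}}{2}. \tag{12}$$

For all other $\alpha>0$ and $\beta\ge0$, the rate is at least $1$. The smallest rate is

$$q^\star=\frac{\sqrt{\lambda_n}-\sqrt{\lambda_2}}{\sqrt{\lambda_n}+\sqrt{\lambda_2}}, \tag{13}$$

and it is attained exactly at

$$\alpha^\star=\frac{4}{(\sqrt{\lambda_n}+\sqrt{\lambda_2})^2},\qquad \beta^\star=(q^\star)^2. \tag{14}$$

*Proof:* By Theorem 1, the first two claims follow once we show that (4) implies $q\ge\rho$.

Multiply $e_0,e_1$ by $h>0$, divide (4) by $h$, and let $h\to0$ with $k$ fixed. Since $g(e)=o(\|e\|)$, we obtain (4) for every solution of the linear recursion $e_{k+1}=Te_k-\beta e_{k-1}$ in $S$. By taking real and imaginary parts, its complex solutions are also $O(q^k)$.

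Let $Tv=tv$ with $0\ne v\in S$ and $|t|$ maximal, and let $z_1,z_2$ be the roots of $z^2-tz+\beta$. Each sequence $z_j^kv$ solves the linear recursion, so $|z_j|\le q$. The two moduli have product $\beta$, and their sum $s$ is at least $\max\{2\sqrt\beta,|t|\}=m$. Therefore

$$q\ge\max_j|z_j|=\tfrac12\big(s+\sqrt{s^2-4\beta}\big)\ge\rho.$$

To minimize the rate, let $\rho<1$ and evaluate (7) at $z=\pm1$:

$$\begin{aligned}\alpha\lambda_2&\ge1+\beta-m=(1-\rho)(1-\sigma)\ge(1-\rho)^2,\\ \alpha\lambda_n&\le1+\beta+m=(1+\rho)(1+\sigma)\le(1+\rho)^2.\end{aligned} \tag{15}$$

Dividing gives $\sqrt{\lambda_n/\lambda_2}\le(1+\rho)/(1-\rho)$, that is, $\rho\ge q^\star$.

If $\rho=q^\star$, equality holds throughout (15). Then $\sigma=\rho$ and $\alpha\lambda_n=(1+q^\star)^2$, which is (14). Conversely, (14) gives $\alpha\lambda_2=(1-q^\star)^2$ and $\alpha\lambda_n=(1+q^\star)^2$. Hence $m=2q^\star$ and $\rho=q^\star$. ∎

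Identity (9) replaces three steps of the spectral proof: the reduction to blocks, the analysis of their roots, and the passage from a spectral radius to a contracting norm. It applies unchanged when $\beta=0$, and also at the optimal step sizes, where the extreme blocks have double roots.

*1) Examples and Corrections:* Formulas (10), (13) and (14) are those of [1]. Statements (11) and (12) differ from the printed ones, which also appear in [18]. Both changes are necessary.

Let $W$ be the Laplacian of the path on four nodes, with $f_i(x_i)=x_i^2/2$ and $x_{tot}=0$. Then $x^\star=0$, $H=I$, $g=0$, and

$$(\lambda_2,\lambda_3,\lambda_4)=(2-\sqrt2,\ 2,\ 2+\sqrt2).$$

The iteration is linear, so the trajectories below can be scaled to start arbitrarily close to $x^\star$.

First, Theorem 1 of [1] asserts that $\|e_{k+1}\|/\|e_k\|\le q_1<1$. Take the optimal step sizes, for which $1+\beta^\star=2\alpha^\star$. Then $Tv=0$ for $v=(1,-1,-1,1)^T$, and the start $x_0=x_1=v$ gives

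$$x_{2j}=x_{2j+1}=(-\beta^\star)^jv.$$

The ratio equals $1$ infinitely often, in every norm. This is why (11) measures a pair of consecutive errors.

Second, Theorem 2 of [1] gives the rate as $m-\sqrt\beta$, whereas (12) equals $m-\sigma$. The two agree when $\beta=0$ or $m=2\sqrt\beta$, which includes the optimal step sizes. In all other cases the printed value is too small.

For instance, take $\beta=1/9$ and $\alpha\lambda_2=5/18$. Then $\alpha\lambda_4\approx1.62$, so (10) holds and $m=5/6$. The printed rate is $1/2$. However, $x_k=(2/3)^kv$ solves (3) whenever $Wv=\lambda_2v$, in agreement with $\rho=2/3$.

## IV. Robustness Analysis

The proof of Theorem 1 tolerates any remainder bounded by $\varepsilon\|e\|$. The tolerance $\varepsilon=c(q-r)$ depends only on $m,\beta,r$ and $q$, and not on the inner product. We use this first to cover non-symmetric weights, which [1] does not explicitly exclude.

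**Proposition 1:** Theorems 1 and 2 hold for every $W$ satisfying the assumptions of Section II, with $N$ replaced by a suitable norm on $S\times S$.

*Proof:* Fix $r$ and $q$, and hence $\varepsilon$. By (2), $\omega$ is upper triangular in some basis $(b_j)$ of $S$. Passing to the basis $(h^jb_j)$ multiplies its $(i,j)$ entry by $h^{j-i}$. Declare the new basis orthonormal. For a small fixed $h>0$, we then have $\omega=\Lambda+E$ on $S$, where $\Lambda$ is diagonal with entries $\lambda_2,\dots,\lambda_n$ and $\alpha\|E\|\le\varepsilon/2$.

Recursion (5) remains valid with $(1+\beta)I-\alpha\Lambda$ in place of $T$, and $g(e)-\alpha Ee$ in place of $g(e)$. The new operator is self-adjoint with norm at most $m$. The new remainder is bounded by $\varepsilon\|e\|$ near $0$. So the proof of Theorem 1 applies. The proof of Theorem 2, with the original $T$, uses symmetry only through Theorem 1. ∎

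The same tolerance shows how far the Hessian may vary.

**Proposition 2:** In the setting of Theorem 1, with (10) in force, put $\eta=c(q-r)/(\alpha\lambda_n)$. Suppose that for some $R\in(0,\infty]$ and every $i$,

$$|f_i''(y)-H_{ii}|\le\eta H_{ii}\qquad\text{whenever}\quad\sqrt{H_{ii}}\,|y-x_i^\star|\le R.$$

Then (11) holds with $\delta=cR$. In particular, for quadratic costs it holds from every feasible start.

*Proof:* Let $\|e\|\le R$. The mean value theorem in each coordinate gives $g(e)=-\alpha\omega\Delta e$, with $\Delta$ diagonal and $|\Delta_{ii}|\le\eta$. On $\mathbb R^n$ we have $\|\omega\|=\lambda_n$, and $\|\Delta\|\le\eta$ because $H$ is diagonal. Hence $\|g(e)\|\le\varepsilon\|e\|$, as the proof of Theorem 1 requires. ∎

## V. Application to Consensus

Let $W$ be the Laplacian of a connected undirected graph. The accelerated consensus iteration of [1] is

$$x_{k+1}=\big((1+\beta)I-\alpha W\big)x_k-\beta x_{k-1}.$$

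Started at $x_1=x_0$, it is (3) with $f_i(x_i)=x_i^2/2$ and $x_{tot}=\mathbf 1^Tx_0$. Every entry of $x^\star$ is the average of the initial values, the norm $\|\cdot\|$ is Euclidean, and $g=0$. Lemma 1 therefore gives, for every $r>\rho$ and every $x_0$,

$$\|e_{k+1}\|\le\frac{1+r}{c}\,r^k\|e_0\|.$$

Suppose that $\lambda_2<\lambda_n$ and use the step sizes (14), so that $c=(r^2-\beta^\star)/(r^2+\beta^\star)$. For a given $k\ge1$, choose $r=q^\star\sqrt{1+2/k}$. Then $c=1/(k+1)$, $r\le\sqrt3$ and $r^k\le\exp(1)(q^\star)^k$. It follows that

$$\|x_{k+1}-x^\star\|\le8(k+1)(q^\star)^k\,\|x_0-x^\star\|.$$

Bounds of this order are classical, and are usually derived from Chebyshev polynomials (cf. [16]).

## VI. Conclusions

We proved the step size range, the exact local rate and the optimal parameters of accelerated resource allocation, and corrected two assertions in the original statement. Convergence rests on the two ways of completing the square in (9), and optimality on the two inequalities (15). The same argument covers non-symmetric weights satisfying (2). For symmetric weights it also gives an explicit region of convergence and a finite-time bound for consensus.
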